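# The Number of Linear Systems Needed by Deterministic Black-Box Schemes for Multicriteria Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two criteria, a common descent direction is given by an explicit formula. We ask how far explicit linear algebra can go with $m$ criteria in $n$ variables. We consider deterministic schemes that access the criteria only through values, products with the Jacobian $J$, and exact solutions of linear systems with matrix $H+J^TWJ$. The symmetric matrix $H$ and the positive semidefinite matrix $W$ are chosen freely and adaptively. Suppose that the gradients have norm at most one and that their convex hull is at distance at least $\varepsilon$ from the origin. We prove that finding a common descent direction takes $\Omega(\min\{n,\sqrt m,\varepsilon^{-2/3}\})$ such operations in the worst case. This bound is attained up to factors polylogarithmic in $m$, $n$ and $1/\varepsilon$. In particular, for $n\ge\sqrt m$ and $\varepsilon=1/m$, interior point methods are optimal in this model up to a factor $O(\log m)$. A scheme valid at every noncritical point needs $\Omega(\min\{m,n\})$ operations, which is the cost of reading the whole Jacobian.

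**Keywords.** Multicriteria optimization, descent directions, linear inequalities, interior point methods, oracle complexity.

## 1 Introduction

A descent method for multicriteria optimization needs, at each iteration, a direction along which all the criteria decrease. Consider the problem

$$(P)\qquad \underset{x\in\mathbb R^n}{\text{Minimize}}\ F(x):=\big(F_1(x),\dots,F_m(x)\big),$$

where $F$ is of class $\mathcal C^1$. With $J=JF(x)$, the required direction is a solution of the strict linear inequalities

$$Jd<0. \tag{1}$$

The steepest descent method [5, 11] and the conjugate gradient methods of [10] obtain it through an auxiliary optimization problem.

For $m=2$, Elboulqe and El Maghri [4] removed the auxiliary problem. Their spectral Fletcher–Reeves direction is explicit and gives sufficient descent whatever the line search. It is built from a combination of the two gradients whose weight is $0$, $1$, or the solution of one linear equation. This suggests looking for a similar rule for $m$ criteria, made of a few linear systems and case distinctions. For instance, when the gradients are linearly independent, the single least-squares solution $d=-J^\dagger\mathbf 1$ satisfies (1).

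For dependent gradients, one can reweight the criteria and solve again. The general operation is

$$d=(H+J^TWJ)^\dagger\,(c+J^T\lambda), \tag{2}$$

where $\dagger$ denotes the pseudo-inverse. It is the basic step of reweighted least-squares, Newton and interior point methods. We therefore ask how many operations (2) are needed to solve (1). Since every matrix is a Jacobian, this is also a question about linear inequalities in general.

Let the gradients have norm at most one, and let their convex hull be at distance at least $\varepsilon$ from the origin. Path-following methods, which go back to Renegar [14], use $O(\sqrt m\log(2m/\varepsilon))$ systems. Lower bounds are known for specified families of interior point methods [1, 2, 3, 15]. In particular, the examples in [3] force nearly $\sqrt m$ iterations on methods that follow the central path. These results do not exclude a better way of choosing the systems.

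Bounds without such a restriction are known when only products with $J$ and $J^T$ are allowed. Kornowski and Shamir [7] proved that deterministic algorithms need $\widetilde\Omega(\varepsilon^{-2/3})$ products in sufficiently large dimensions. Karmarkar, O'Carroll and Sidford [6] obtained a matching algorithm, and randomized lower bounds for the associated matrix games are studied in [16]. However, the range of the hard matrix in [7] contains $\mathbf 1$, so one operation (2) solves that instance.

In this paper we prove that every deterministic scheme which accesses the Jacobian only through (2) and products needs

$$\Omega\big(\min\{n,\ \sqrt m,\ \varepsilon^{-2/3}\}\big)$$

operations in the worst case. The weights need not be diagonal, the arithmetic is exact, and memory and all other computations are free. The bound is sharp up to polylogarithmic factors. We know of no earlier lower bound for this model that matches the factor $\sqrt m$ of interior point methods. For $\varepsilon\le m^{-2}$, we also obtain the bound $\Omega(\min\{m,n,\sqrt{m\log(1/\varepsilon)}\})$.

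The proof uses the resisting oracle of Nemirovski and Yudin [12], a telescoping matrix as in [7], and Lewis's change of basis [9]. The new ingredient is a way of making each unseen column conjugate to the columns already seen, with respect to the weights that the scheme has just chosen. The linear system is then blind to that column. Each such step uses up some of the slack of the inequalities, and $m$ inequalities have enough slack for about $\sqrt m$ steps.

## 2 Linear schemes for multicriteria descent

### 2.1 The multicriteria descent schemes

Inequalities between vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm, $e^i$ for the coordinate vectors and $\mathbf 1$ for the vector of ones. For a symmetric positive semidefinite matrix $W$, we put $\|u\|_W=\langle u,Wu\rangle^{1/2}$. Let

$$\omega_F(x)=\min\big\{\|g\|:\ g\in\operatorname{conv}\{\nabla F_1(x),\dots,\nabla F_m(x)\}\big\}.$$

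The point $x$ is *Pareto critical* if (1) has no solution, which is equivalent to $\omega_F(x)=0$. By the Cauchy–Schwarz inequality, for $\delta>0$,

$$JF(x)d\le-\delta\mathbf 1\quad\Longrightarrow\quad\omega_F(x)\ge\delta/\|d\|. \tag{3}$$

**Definition 2.1** *A linear scheme is a deterministic algorithm that obtains information about $F$ only through rounds of the following kind.*

- *It chooses a point $x\in\mathbb R^n$ and a symmetric positive semidefinite matrix $W\in\mathbb R^{m\times m}$.*
- *It chooses a nonempty finite list of triples $(H,c,\lambda)$, where $H\in\mathbb R^{n\times n}$ is symmetric, $c\in\mathbb R^n$ and $\lambda\in\mathbb R^m$. Each triple counts as one system.*
- *With $J=JF(x)$, it receives $F(x)$ and, for each triple, the vector $d$ of (2) together with $Jd$.*

*The choices may depend arbitrarily on all previous answers. After its last round, the scheme returns a vector of $\mathbb R^n$.*

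Taking $H=I$ and $W=0$ gives the products $Jc$ and $J^T\lambda$. Thus the direction of [4] costs two systems per iteration. Since $x$ is arbitrary, a scheme may also perform line searches and reuse directions computed at other points.

For $0<\varepsilon\le1$, let $\mathcal N(m,n,\varepsilon)$ be the least $q$ such that some linear scheme, using at most $q$ systems, returns a common descent direction at $0$ for every $F$ satisfying

$$\|\nabla F_i(0)\|\le1\quad(i=1,\dots,m),\qquad \omega_F(0)\ge\varepsilon. \tag{4}$$

No fixed direction works for both $F$ and $-F$, so $\mathcal N\ge1$. We first record the upper bounds that follow from known methods.

**Proposition 2.1** *The following bounds hold, where $\widetilde O$ hides factors polylogarithmic in $m$, $n$ and $1/\varepsilon$:*

*(i) $\mathcal N(m,n,\varepsilon)\le\min\{m,n\}$;*

*(ii) $\mathcal N(m,n,\varepsilon)=\widetilde O(\varepsilon^{-2/3})$;*

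*(iii) $\mathcal N(m,n,\varepsilon)\le1+9\sqrt m\,\log(162\,m/\varepsilon^2)$.*

**Proof** Put $J=JF(0)$.

(i) The scheme reads all rows or all columns of $J$, and then solves (1) without further information.

(ii) Theorem 1.2 of [6] concerns matrices whose rows have norm at most one. It gives a deterministic algorithm that solves the game $\min_{\|d\|\le1}\max_i(Jd)_i$ to additive accuracy $\delta$ with $\widetilde O(\delta^{-2/3})$ products by $J$ and $J^T$. The value of this game is $-\omega_F(0)\le-\varepsilon$, so $\delta=\varepsilon/2$ suffices.

(iii) We apply the classical short-step argument to the subproblem of [5]. For $s=t\mathbf 1-Jd>0$, let

$$\varphi_\eta(d,t)=\eta\Big(t+\tfrac12\|d\|^2\Big)+B(d,t),\qquad B(d,t)=-\sum_i\log s_i.$$

This function is self-concordant. Eliminating $\Delta t$ from its Newton equations leaves a system (2) for $\Delta d$, with

$$H=\eta I,\qquad W=D-\frac{D\mathbf 1\mathbf 1^TD}{\mathbf 1^TD\mathbf 1},\qquad D=\operatorname{diag}(s_i^{-2}).$$

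The vectors $c$ and $\lambda$ are determined by $\eta$, $d$ and $s$, and the answer $J\Delta d$ determines $\Delta t$ and $\Delta s$. So a Newton step costs one system. If the Newton decrement is $\nu<1$, the full step is feasible and the new decrement is at most $(\nu/(1-\nu))^2$ [13, Theorem 4.1.14].

Start with $\eta=1/81$, $d=0$ and $t=m/\eta$. The derivative in $t$ vanishes and the gradient in $d$ has norm at most $\eta$. Hence $\nu\le\sqrt\eta=1/9$.

Let $\tau=1/(8\sqrt m)$. Replacing $\eta$ by $(1+\tau)\eta$ increases the Hessian, and

$$\nabla\varphi_{(1+\tau)\eta}=(1+\tau)\nabla\varphi_\eta-\tau\nabla B.$$

The decrement therefore becomes at most $(1+\tau)/9+\tau\sqrt m\le1/4$. One Newton step brings it back to at most $1/9$. We repeat this until $\eta\ge2m/\varepsilon^2$, which takes at most the stated number of steps.

Let $(d^+,t^+,s^+)$ be the result of the last step, and put

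$$\pi_i=\frac{1-\Delta s_i/s_i}{\eta s_i}>0.$$

The Newton equations say that $\sum_i\pi_i=1$ and $d^+=-J^T\pi$. Thus $\|d^+\|\ge\varepsilon$, and

$$t^++\|d^+\|^2=\langle\pi,s^+\rangle=\frac1\eta\sum_i\Big(1-\frac{\Delta s_i^2}{s_i^2}\Big)\le\frac{\varepsilon^2}2.$$

It follows that $Jd^+<t^+\mathbf 1\le-\frac12\|d^+\|^2\mathbf 1$. □

### 2.2 Constructing the criteria

The unseen columns of our Jacobian must be orthogonal to certain vectors that arise from earlier answers. The next lemma provides such columns in the form of slightly perturbed coordinate vectors.

**Lemma 2.1** *Let $R$ be a finite set with $|R|\ge8$, and let $\kappa>0$. Let $\Lambda\subset\mathbb R^R$ be a subspace of dimension at most $\kappa|R|$. Then there are at least two indices $i\in R$ for which some $u\in\Lambda^\perp$ satisfies*

$$\|u-e^i\|_\infty\le2\kappa,\qquad\|u-e^i\|^2\le8\kappa. \tag{5}$$

**Proof** We may assume that $r=\dim\Lambda\ge1$. Take a matrix whose columns form a basis of $\Lambda$, and denote its rows by $\tilde b_k\in\mathbb R^r$. These rows span $\mathbb R^r$. Hence the function

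$$T\longmapsto\sum_k\|T\tilde b_k\|-\log|\det T|$$

attains its minimum over invertible matrices. At a minimizer, the vectors $b_k=T\tilde b_k$ satisfy the stationarity condition

$$\sum_{k:\,b_k\ne0}\frac{b_kb_k^T}{\|b_k\|}=I_r. \tag{6}$$

This is Lewis's basis [9]. Taking traces gives $\sum_k\|b_k\|=r$. Therefore the set $\mathcal I=\{i:\|b_i\|\le2\kappa\}$ has at least $|R|/2$ elements.

For $i\in\mathcal I$, define $\gamma^i_k=\langle b_k,b_i\rangle/\|b_k\|$, with $\gamma^i_k=0$ when $b_k=0$. By (6), we have $\sum_k\gamma^i_kb_k=b_i$, which means that $e^i-\gamma^i\in\Lambda^\perp$. Moreover, $\|\gamma^i\|_\infty\le\|b_i\|\le2\kappa$.

Using (6) once more, we obtain for each $k$

$$\sum_{i\in\mathcal I}(\gamma^i_k)^2\le2\kappa\sum_{i\in\mathcal I,\ b_i\ne0}\frac{(\gamma^i_k)^2}{\|b_i\|}\le2\kappa.$$

Thus $\sum_{i\in\mathcal I}\|\gamma^i\|^2\le2\kappa|R|$, and at most $|R|/4$ indices in $\mathcal I$ have $\|\gamma^i\|^2>8\kappa$. At least $|R|/4\ge2$ indices remain. □

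From now on, $C=2\cdot10^4$. For integers $1\le N\le q$ and $m\ge Cq$, we put

$$\kappa=\frac{14q}m,\qquad\alpha=\min\Big\{4N,\frac1{100\kappa}\Big\},\qquad\rho=20\alpha\big(1+\kappa\sqrt N\big). \tag{7}$$

Note that $\alpha\ge4$ and $\alpha\kappa\le1/100$.

**Proposition 2.2** *Suppose that at each step $j=1,\dots,N$ we are given a symmetric positive semidefinite matrix $W_j$ and a subspace $\Lambda_j\subset\mathbb R^m$ of dimension at most $4q$. Both may depend on our previous choices. Then we can choose $f^j,h^j\in\Lambda_j^\perp$ at step $j$ so that the following holds. With*

$$h^0=\mathbf 1,\qquad f^{N+1}=0,\qquad a^j=h^{j-1}+f^j,\qquad A=[a^1\ \cdots\ a^{N+1}],$$

*(i) $h^j$ is orthogonal to $W_j\operatorname{span}\{\mathbf 1,a^1,\dots,a^j\}$ for $j=1,\dots,N$;*

*(ii) every row of $A$ has norm at most $\rho$;*

*(iii) no $y\in\mathbb R^{N+1}$ with $y_{N+1}=0$ satisfies $Ay>0$;*

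*(iv) some $y\in[0,1]^{N+1}$ satisfies $Ay\ge\frac18\exp(-8N/\alpha)\,\mathbf 1$.*

**Proof** We maintain a slack vector $P^j\in\mathbb R^m$ and a set $R_j$ of available rows such that

$$|R_j|\ge m/2,\qquad|P^j_k-1|\le1/2\quad(k\in R_j). \tag{8}$$

Initially, $P^0=\mathbf 1$ and $R_0=\{2,\dots,m\}$.

*The choice at step $j$.* Consider the space spanned by $\Lambda_j$ and the vectors

$$W_j\mathbf 1,\quad W_ja^1,\ \dots,\ W_ja^{j-1},\quad W_jh^{j-1},\quad P^{j-1}-\mathbf 1. \tag{9}$$

Its dimension is at most $4q+j+2\le7q\le\kappa|R_{j-1}|$. Apply Lemma 2.1 to its restriction to $R_{j-1}$, and extend the resulting vectors by zero. We obtain distinct indices $i=i_j$ and $p=p_j$ in $R_{j-1}$, and vectors $u,u'$ supported on $R_{j-1}$. They are orthogonal to $\Lambda_j$ and to (9), and they satisfy (5) with $e^i$ and $e^p$ respectively. We label them so that $\|u\|_{W_j}\le\|u'\|_{W_j}$.

Put

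$$w=\alpha u'-tu,\qquad t=\frac{P^{j-1}_i/2+\alpha u'_i}{u_i}.$$

Then $w_i=-P^{j-1}_i/2$. By (5) and (8), we have $0<t<1$. Consequently,

$$\|w\|_{W_j}\ge(\alpha-1)\|u\|_{W_j}\ge\frac\alpha2\|u\|_{W_j}.$$

The continuous function $\theta\mapsto\|\frac\alpha2u-\theta w\|_{W_j}$ is therefore at most $\|w\|_{W_j}$ at $\theta=0$, and at least $\|w\|_{W_j}$ at $\theta=2$. Choose $\theta\in[0,2]$ such that

$$z=\frac\alpha2u-\theta w\qquad\text{satisfies}\qquad\|z\|_{W_j}=\|w\|_{W_j}.$$

We define

$$f^j=w-z,\qquad h^j=w+z,\qquad P^j=P^{j-1}+2w.$$

The set $R_j$ is obtained from $R_{j-1}$ by deleting $i$, $p$, and every $k$ with $|P^j_k-1|>1/2$. All vectors chosen at later steps vanish on a deleted row.

Both $f^j$ and $h^j$ are orthogonal to $\Lambda_j$ and to (9). In addition,

$$\langle h^j,W_jf^j\rangle=\|w\|_{W_j}^2-\|z\|_{W_j}^2=0.$$

Since $a^j=h^{j-1}+f^j$, this proves (i).

*The construction can continue.* By (5), the vector $\tilde w=w-\alpha e^p+te^i$ satisfies

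$$\|\tilde w\|_\infty\le3\alpha\kappa,\qquad\|\tilde w\|^2\le18\alpha^2\kappa. \tag{10}$$

In particular, $\|w\|_\infty\le2\alpha$ and $w_p>0$. Let

$$E_j=\sum_{k\notin\{i_1,p_1,\dots,i_j,p_j\}}(P^j_k-1)^2,\qquad E_0=0.$$

Since $w$ is orthogonal to $P^{j-1}-\mathbf 1$, (8) gives

$$\sum_{k\ne i,p}(P^{j-1}_k-1)w_k=-(P^{j-1}_i-1)w_i-(P^{j-1}_p-1)w_p\le2\alpha.$$

Expanding the squares and using (10), we obtain

$$E_j\le E_{j-1}+8\alpha+72\alpha^2\kappa\le E_{j-1}+9\alpha.$$

Every deleted row other than the $i_l$ and $p_l$ contributes more than $1/4$ to $E_j$. There are thus at most $36\alpha j$ such rows. As $\alpha q\le m/1400$,

$$|R_j|\ge m-1-2j-36\alpha j\ge m-37\alpha q\ge m/2.$$

So (8) is preserved.

*Proof of (ii).* We have $f^j=(1+\theta)w-\frac\alpha2u$ and $h^j=(1-\theta)w+\frac\alpha2u$. By (5) and (10),

$$|f^j_k|,\ |h^j_k|\le\begin{cases}7\alpha,&k\in\{i_j,p_j\},\\ 10\alpha\kappa,&\text{otherwise.}\end{cases} \tag{11}$$

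A given row belongs to $\{i_j,p_j\}$ for at most one $j$. Its norm is therefore at most $1+2(7\alpha+10\alpha\kappa\sqrt N)\le\rho$.

*The partial sums.* Put $S^l=a^1+\dots+a^l$. Since $f^j+h^j=P^j-P^{j-1}$,

$$S^l=P^{l-1}+f^l\quad(l\le N),\qquad S^{N+1}=P^N.$$

Summation by parts gives

$$Ay=\sum_{l=1}^{N+1}\xi_lS^l,\qquad\xi_l=y_l-y_{l+1},\qquad y_{N+2}:=0. \tag{12}$$

Consider a row $k$ that has not been selected as some $i_j$ or $p_j$ up to step $l$. At each step its slack changes by at most $6\alpha\kappa\le0.06$, and it stops changing once it leaves $[1/2,3/2]$. Together with (11), this gives

$$0.44\le P^l_k\le1.56,\qquad0<S^l_k\le2. \tag{13}$$

For $i=i_j$, we have $P^j_i=0$ and

$$S^j_i=\frac{1-\theta}2P^{j-1}_i-\frac\alpha2u_i\le\frac34-\frac\alpha2+\alpha\kappa\le-\frac\alpha4.$$

These rows therefore have a triangular sign pattern:

$$0<S^l_{i_j}\le2\quad(l<j),\qquad S^j_{i_j}\le-\frac\alpha4,\qquad S^l_{i_j}=0\quad(l>j). \tag{14}$$

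For $p=p_j$, we have $P^N_p=P^{j-1}_p+2w_p\ge1/2$ and

$$S^j_p=P^{j-1}_p+(1+\theta)w_p-\frac\alpha2u_p\in\ ]0,2P^N_p].$$

Moreover, $S^l_p=P^N_p$ for $l>j$. Combining this with (13), we find that every row $k\notin\{i_1,\dots,i_N\}$ satisfies

$$P^N_k\ge\frac14,\qquad0<S^l_k\le8P^N_k\quad(l=1,\dots,N). \tag{15}$$

Finally, $S^l_1=1$ for all $l$, because the first row is never available.

*Proof of (iii).* Suppose that $y_{N+1}=0$ and $Ay>0$. Then $\xi_{N+1}=0$. Reading the rows $i_1,\dots,i_N$ of (12) in this order and using (14), we obtain successively $\xi_1<0,\dots,\xi_N<0$. The first row then gives $(Ay)_1=\sum_{l\le N}\xi_l<0$, a contradiction.

*Proof of (iv).* Take $\xi_{N+1}=1$ and $\xi_l=-\mu_l$ for $l\le N$, where

$$\mu_l=\mu\Big(1+\frac8\alpha\Big)^{l-1},\qquad\mu=\frac{\exp(-8N/\alpha)}{2\alpha}.$$

Then $\sum_{l\le N}\mu_l\le1/16$, so the corresponding vector $y$ belongs to $[0,1]^{N+1}$. By (14),

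$$(Ay)_{i_j}\ge\frac\alpha4\mu_j-2\sum_{l<j}\mu_l=\frac{\alpha\mu}4=\frac18\exp(-8N/\alpha).$$

For every other row, (15) gives $(Ay)_k\ge P^N_k(1-8/16)\ge1/8$. □

### 2.3 Worst-case complexity of linear schemes

For $G\in\mathbb R^{m\times n}$, consider the criteria

$$F_G(x)=Gx+\tfrac12\|x\|^2\mathbf 1,\qquad JF_G(x)=G+\mathbf 1x^T.$$

Each criterion is a strongly convex quadratic with Hessian $I$. In particular, the level sets are bounded and the gradients are Lipschitz continuous, as assumed in [4].

**Theorem 2.1** *Let $1\le N\le q$, $m\ge Cq$ and $n\ge7q$. For every linear scheme that uses at most $N$ rounds and at most $q$ systems in total, there are matrices $G,G'\in\mathbb R^{m\times n}$, with rows of norm at most one, such that:*

*(i) the scheme receives the same answers for $F_G$ and $F_{G'}$;*

*(ii) the origin is Pareto critical for $F_{G'}$, whereas*

$$\omega_{F_G}(0)\ge\frac1{CN^{3/2}}\exp\Big(-\frac{CNq}m\Big); \tag{16}$$

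*(iii) the returned vector $\hat d$ satisfies neither $JF_G(0)\hat d<0$ nor $F_G(\hat d)<F_G(0)$.*

**Proof** We run the scheme and the construction of Proposition 2.2 together, one step per round. If the scheme stops early, we add rounds with $x=0$, $W=0$ and no systems. We maintain two lists of vectors, $\mathcal L\subset\mathbb R^m$ and $\mathcal V\subset\mathbb R^n$, both initially empty.

*Answering round $j$.* Let the scheme choose $x$, $W$ and its triples. Add the vectors $\lambda$ of these triples to $\mathcal L$. Perform step $j$ of Proposition 2.2 with $W_j=W$ and $\Lambda_j=\operatorname{span}\mathcal L$. Choose a unit vector $v^j$ orthogonal to $\mathcal V$, and put

$$G_j=-\frac1\rho\sum_{l\le j}a^l(v^l)^T,\qquad J_j=G_j+\mathbf 1x^T.$$

We answer as if the criteria were $F_{G_j}$.

For each triple, let $K_j=H+J_j^TWJ_j$, and let $d$ be the answer. Since $K_j$ is symmetric, the identity $d=K_j^\dagger(c+J_j^T\lambda)$ is equivalent to the existence of vectors $d',d''$ such that

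$$d=K_jd',\qquad K_jd+d''=c+J_j^T\lambda,\qquad K_jd''=0. \tag{17}$$

Fix such vectors. Add $d,d',d''$ to $\mathcal V$, and add $WJ_jd$, $WJ_jd'$, $WJ_jd''$ to $\mathcal L$. Also add $x$ and $v^j$ to $\mathcal V$.

After round $N$, add $\hat d$ to $\mathcal V$ and choose a unit vector $v^{N+1}$ orthogonal to $\mathcal V$. Set

$$G'=G_N,\qquad G=G_N-\frac1\rho a^{N+1}(v^{N+1})^T.$$

Throughout this process, $|\mathcal L|\le4q$ and $|\mathcal V|\le3q+2N+1<n$. All the choices are therefore possible. The vectors $v^l$ are orthonormal, so Proposition 2.2(ii) shows that the rows of $G$ and $G'$ have norm at most one.

(i) Fix a round $j$ and one of its triples, and let $D$ be either $G-G_j$ or $G'-G_j$. The choice of the vectors $v^l$ for $l>j$ gives

$$Dx=Dd=Dd'=Dd''=0.$$

We claim that, for every $\zeta\in\{d,d',d''\}$,

$$D^T\lambda=0,\qquad D^TWJ_j\zeta=0. \tag{18}$$

Indeed, the columns $a^l$ with $l>j$ lie in the span of $h^j$ and the vectors $f^l,h^l$ chosen after step $j$. The latter vectors are orthogonal to $\lambda$ and $WJ_j\zeta$, which belong to $\mathcal L$ from then on. The vector $h^j$ is orthogonal to $\lambda$ because $\lambda\in\Lambda_j$. It is orthogonal to $WJ_j\zeta$ by Proposition 2.2(i), because

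$$J_j\zeta\in\operatorname{span}\{\mathbf 1,a^1,\dots,a^j\}.$$

This proves (18).

The true Jacobian at $x$ is $J=J_j+D$. With $K=H+J^TWJ$, we have shown that

$$J^T\lambda=J_j^T\lambda,\qquad J\zeta=J_j\zeta,\qquad K\zeta=K_j\zeta.$$

Hence (17) holds with $K$ and $J$ in place of $K_j$ and $J_j$. So $d$ is the exact answer to (2). The answers $Jd$ and $F(x)$ are exact as well. Since the scheme is deterministic, it follows the same run on $F_G$ and $F_{G'}$.

(ii) By Proposition 2.2(iii), the system $G'd<0$ has no solution. Thus the origin is Pareto critical for $F_{G'}$.

Now take $y$ from Proposition 2.2(iv), and let $d=\sum_ly_lv^l$. Then $Gd=-Ay/\rho$ and $\|d\|\le\sqrt{2N}$. By (3),

$$\omega_{F_G}(0)\ge\frac{\exp(-8N/\alpha)}{8\rho\sqrt{2N}}.$$

From (7), we have $8N/\alpha\le2+800\kappa N$ and $\rho\le80N\exp(\kappa N)$. Therefore

$$\omega_{F_G}(0)\ge\frac{\exp(-2-801\kappa N)}{640\sqrt2\,N^{3/2}}.$$

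Both $640\sqrt2\exp(2)$ and $801\cdot14$ are smaller than $C$, which gives (16).

(iii) Since $v^{N+1}$ is orthogonal to $\hat d$, we have $G\hat d=G'\hat d$. By (ii), this vector has a nonnegative component. The same component of $F_G(\hat d)-F_G(0)$ is nonnegative. □

We can now state the complexity of finding a common descent direction.

**Theorem 2.2** *There is an absolute constant $c_0>0$ such that the following holds for all $m,n\ge1$ and $0<\varepsilon\le1$.*

*(i) We have*

$$\mathcal N(m,n,\varepsilon)\ge c_0\min\{n,\ \sqrt m,\ \varepsilon^{-2/3}\},$$

*and this bound is attained up to factors polylogarithmic in $m$, $n$ and $1/\varepsilon$.*

*(ii) If $\varepsilon\le m^{-2}$, then*

$$\mathcal N(m,n,\varepsilon)\ge c_0\min\Big\{m,\ n,\ \sqrt{m\log(1/\varepsilon)}\Big\}.$$

*(iii) If $\varepsilon\le4^{-m}$, then*

$$c_0\min\{m,n\}\le\mathcal N(m,n,\varepsilon)\le\min\{m,n\}.$$

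**Proof** The upper bounds come from Proposition 2.1. Put $q=\mathcal N(m,n,\varepsilon)$. If $q>m/C$ or $q>n/7$, all the lower bounds hold.

Otherwise, apply Theorem 2.1 with $N=q$ to an optimal scheme. The scheme fails on $F_G$, so $F_G$ cannot satisfy (4). Hence

$$\varepsilon>\frac1{Cq^{3/2}}\exp\Big(-\frac{Cq^2}m\Big). \tag{19}$$

(i) Either $q>\sqrt{m/C}$, or the exponential in (19) is at least $1/3$. In the second case, $q>(3C\varepsilon)^{-2/3}$.

(ii) Since $q\le m/C$ and $\varepsilon\le m^{-2}$, we have $C^{-1}q^{-3/2}\ge m^{-3/2}\ge\varepsilon^{3/4}$. Then (19) gives $q^2>m\log(1/\varepsilon)/(4C)$.

(iii) This follows from (ii), because $4^{-m}\le m^{-2}$ and $\log(1/\varepsilon)\ge m$. □

**Remark 2.1** Allowing arbitrary spectral functions, such as the inverse square root in a polar factor, still leaves a polynomial lower bound. Suppose that each of the $N$ rounds returns $F(x)$, one vector

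$$d=\phi(J^TWJ)(c+J^T\lambda),$$

and $Jd$, for any function $\phi:[0,\infty[\,\to\mathbb R$ chosen by the scheme.

In round $j$ of the proof of Theorem 2.1, add $\lambda$ to $\mathcal L$ as before. After answering, add $W\mathbf 1,Wa^1,\dots,Wa^j$ to $\mathcal L$, and add $x,c,v^j$ to $\mathcal V$. Then $D^T\lambda=0$ and $D^TWJ_j=0$. The orthogonal complement of $\{v^l:l>j\}$ is thus invariant under $J^TWJ$, which agrees there with $J_j^TWJ_j$. This subspace contains $c+J^T\lambda$, and $D$ vanishes on it. So the answers are again exact.

Since $|\mathcal L|\le N(N+2)\le4N^2$, the proof applies with $q=N^2$. If $m\ge CN^3$ and $n\ge7N^2$, the scheme therefore fails on an instance satisfying (4) with $\varepsilon=N^{-3/2}/(3C)$.

## 3 Comparisons and limitations

Table 1 lists the main regimes of Theorem 2.2 and a method that attains each upper bound.

| Regime | Lower bound | Upper bound | Method |
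|---|---|---|---|
| $n\ge\varepsilon^{-2/3}$, $m\ge\varepsilon^{-4/3}$ | $\Omega(\varepsilon^{-2/3})$ | $\widetilde O(\varepsilon^{-2/3})$ | products only [6] |
| $n\ge\sqrt m$, $m^{-O(1)}\le\varepsilon\le m^{-3/4}$ | $\Omega(\sqrt m)$ | $O(\sqrt m\log m)$ | path following |
| $n\le\min\{\sqrt m,\varepsilon^{-2/3}\}$ | $\Omega(n)$ | $n$ | reading the Jacobian |
| $\varepsilon\le4^{-m}$ | $\Omega(\min\{m,n\})$ | $\min\{m,n\}$ | reading the Jacobian |

Table 1: Worst-case number of systems for linear schemes, $m\ge2$.

In the first regime, exact linear solves save at most a polylogarithmic factor over plain products. Our bound also removes the logarithmic loss in the Euclidean case of [7]. In the second regime, no deterministic choice of barriers, weights or corrector steps within Definition 2.1 improves the exponent $1/2$ of interior point methods. The last row answers the question suggested by [4] within this model: a rule that works at every noncritical point costs, up to a constant factor, as much as reading the Jacobian.

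The restrictions of the model matter. Our bounds count accesses to the Jacobian, and they are not running-time bounds for a matrix given entry by entry. In particular, gradient norms and leverage scores are not supplied for free. Randomized schemes are not covered either. The linear programming method of Lee and Sidford [8] estimates leverage scores by random projections and uses about $\sqrt n$ systems, up to logarithmic factors. One should therefore not expect Theorem 2.2(i) to hold unchanged for randomized schemes when $n\ll m$.

Finally, our bounds leave a gap between $\sqrt{m\log(1/\varepsilon)}$ and $\sqrt m\log(1/\varepsilon)$ at intermediate accuracies. We do not determine the exact power of the logarithm.
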